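\documentclass[onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}

\begin{document}
\title{Complete localisation at the marginal exponent of a sparse long-range hopping model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power-law random banded matrices are expected to be critical, at every disorder strength, when the variance of their entries falls off as $\ell^{-2}$ with the distance $\ell$. We ask what becomes of this critical line when the same variance is carried by rare entries of order one, as in the randomised sparse matrices of Cao, Rosso, Bouchaud and Le Doussal. We take the diagonal and nearest-neighbour entries to be always present, and allow a class of densities for the non-zero entries that includes the Gaussian and uniform laws. We prove that the spectrum is then pure point, with dynamical localisation on every bounded energy interval, whatever the prefactor of the $\ell^{-2}$ law. The logarithm of the amplitude of an eigenstate at distance $n$ is, in probability, of order $-n^{\theta}$. Here $\theta$ is the distance exponent of critical long-range percolation, and takes every value in $(0,1)$ as the prefactor varies. For any faster power law the decay is exponential.
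\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Whether weak disorder localises all the eigenstates of a Hamiltonian depends on the geometry of the hopping \cite{anderson,gang}. Long-range models in one dimension allow this geometry to be tuned continuously. In the power-law random banded matrix (PRBM) ensemble, the entries at distance $\ell$ from the diagonal are Gaussian with variance $\sim 1/(\beta\ell^{1+\mu})$. The states are predicted to be extended for $\mu<1$ and localised for $\mu>1$. Much of the interest of the ensemble comes from the marginal value $\mu=1$, where they are predicted to be critical and multifractal for every $\beta$ \cite{prbm,evers}.

Cao, Rosso, Bouchaud and Le Doussal \cite{crbl} introduced ensembles with the same variance profile and very different statistics. In their randomised sparse matrix (RSM), an entry is of order one with probability $1/(\beta\ell^{1+\mu})$ and vanishes otherwise. The particle therefore hops on a long-range percolation graph. They argued that there are mobility edges for $0<\mu<1$, and that all states are localised for $\mu>1$, where the graph is a chain of finite pieces joined by short bonds. The value $\mu=1$ is not treated there. \textit{Does the critical line survive when the matrix is made sparse?}

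The available hints disagree. The variance profile suggests criticality. At $\mu=1$ infinitely many edges pass over every point, and graph distances grow as $n^\theta$, with $\theta\to0$ as $\beta\to0$ \cite{dingsly,baumler}. The effective dimension in the sense of \cite{crbl} is thus $1/\theta$, which can be arbitrarily large and suggests a metal. On the other hand, the electrical resistance of the graph grows as a power of the distance \cite{dfh}, which suggests an insulator.

We prove that the last hint is the right one. Under the assumptions \eqref{eq:ass} below, which cover Gaussian and uniform entries, the RSM with $\mu\geq1$ has pure point spectrum for every $\beta>0$. Its eigenstates decay, in probability, as
\begin{equation}\label{eq:main}
-\ln\abs{\psi(n)}\asymp\begin{cases} n^{\theta(\beta)} & \mu=1\,,\\ n & \mu>1\,.\end{cases}
\end{equation}
The line of critical points is replaced by a line of insulators with a continuously varying stretch exponent. The second case corrects, for the RSM, the law $n^{\mu-1}$ proposed in \cite{crbl} for $1<\mu<2$.

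Hopping on such graphs has been studied numerically \cite{lima,crbl,sarkar}. Rigorous localisation is known at large disorder or extreme energies \cite{am}, for band matrices of finite width \cite{schenker}, and at any disorder for \textit{non-random} hopping $\ell^{-r}$ with $r>3/2$ \cite{jiangshi}. Pure point spectrum at any disorder on the square lattice is the subject of the recent preprint \cite{openai}. For rigorous bounds on PRBM localisation lengths, see \cite{fyy}. None of these results covers the present model, and we know of no earlier proof of localisation at weak disorder on the critical percolation graph.

The proof has two new ingredients. The first is a quantum estimate: if two sites are separated by $W^{C}$ nested cuts of size $W$, the resolvent between them is polynomially small in $W$. The second is geometric: the critical graph contains such families, with $W$ a fixed power of the logarithm of the distance.

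Several ideas are borrowed. That a Cauchy potential averages to an absorbing one goes back to Lloyd \cite{lloyd} and to the Poisson kernel of scattering theory \cite{mps}. Closing absorbing ports with truncated Cauchy variables, and realising these by rare resonant cells inside a bounded disorder law, are ideas found in \cite{openai}. We use no result of that work, and random hopping permits much simpler cells. Treating each long edge through the smaller scales around its endpoint is in the spirit of \cite{dfh}. The final iteration adapts the finite-volume criterion of \cite{asfh}.

Section \ref{sec:def} defines the model and states the theorems. Section \ref{sec:loc} proves localisation. Section \ref{sec:decay} gives the matching lower bound on the eigenstates and derives Eq.~\eqref{eq:main}. Two standard resolvent arguments are written out in the appendices.

\section{Randomised sparse matrices}\label{sec:def}

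\subsection{Definition and results}

Let $(Q_{xy})_{x,y\in\Z}$ be real and symmetric, with otherwise independent entries. The diagonal entries have density $P_0$. For $\abs{x-y}=\ell\geq1$, the entry $Q_{xy}$ is drawn from $P_0$ with probability $p_\ell$ and is zero otherwise. We assume throughout that, for some $K<\infty$ and $v_0>0$,
\begin{equation}\label{eq:ass}
p_1=1\,,\qquad 0<p_\ell\leq \frac{K}{\ell^{2}}\,,\qquad
\frac1K\mathbf 1_{\abs v\leq v_0}\leq P_0(v)\leq \frac{K}{(1+\abs v)^{4}}\,.
\end{equation}
No smallness is required of $K$. The RSM with parameters $\mu\geq1$ and $\beta>0$ is the case
\begin{equation}\label{eq:rsm}
p_\ell=\min\left(1,\beta^{-1}\ell^{-1-\mu}\right),\qquad \ell\geq2\,.
\end{equation}
The conventions on the diagonal and on $p_1$ are those of the simulations in \cite{crbl}, where $P_0$ is uniform on $[-\frac12,\frac12]$.

The non-zero off-diagonal entries form a connected, locally finite graph $\cG$. We write $D(x,y)$ for its graph (chemical) distance. The matrix is ergodic and $\E(\sum_y\abs{Q_{0y}})^2<\infty$, so it is almost surely essentially self-adjoint on finitely supported vectors \cite[\S4]{pf}. Let $\nu_{xy}(\cdot)=\langle\delta_x,\mathbf 1_{\cdot}(Q)\delta_y\rangle$ be its spectral measures, and let $P_{\{\lambda\}}$ be its eigenprojections. The total variation $\abs{\nu_{xy}}(I)$ bounds $\abs{\langle\delta_y,e^{-itQ}\mathbf 1_I(Q)\delta_x\rangle}$ at all times $t$.

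\begin{theorem}\label{thm:loc}
Assume \eqref{eq:ass}. For every bounded interval $I$ there is $\gamma>0$ such that
\begin{equation}\label{eq:dyn}
\E\sum_{y\in\Z}e^{\gamma D(0,y)}\abs{\nu_{0y}}(I)<\infty\,.
\end{equation}
Almost surely, $\ell^2(\Z)$ has an orthonormal basis of eigenvectors of $Q$, and those with eigenvalue in $I$ satisfy $\abs{\psi(y)}\leq C_\psi e^{-\gamma D(0,y)}$.
\end{theorem}

To speak of a typical state seen from the origin, draw $\lambda$ from $\nu_{00}$ and put $\psi=P_{\{\lambda\}}\delta_0/\Vert P_{\{\lambda\}}\delta_0\Vert$. We write $X_n\asymp Y_n$ if for each $\varepsilon>0$ there is $C$ such that $\PP(Y_n/C\leq X_n\leq CY_n)\geq1-\varepsilon$ for all large $n$.

\begin{theorem}\label{thm:decay}
Assume \eqref{eq:ass}. The state just defined satisfies $-\ln\abs{\psi(n)}\asymp D(0,n)$. For the RSM \eqref{eq:rsm} with $\mu\geq1$ and $\beta>0$, Eq.~\eqref{eq:main} holds with an exponent $\theta(\beta)\in(0,1)$.
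\end{theorem}

\subsection{Blocks and the envelope graph}\label{sec:conv}

Fix $I=(-E,E)$ with $E\geq v_0$, and an energy $\lambda\in I$. Constants $c,C,\dots$ depend only on $E$, $P_0$ and $(p_\ell)$. Put
\[ s=1/14\,,\qquad m=\lceil 4E/v_0\rceil\,,\qquad \Pi_z=\delta_z\delta_z^{\mathsf T}\,. \]
A \textit{block} is a set $\{jm,\dots,jm+m-1\}$, and a \textit{domain} is a finite union of blocks. For a domain $U$, let $Q_U$ be the restriction of $Q$ and $G_U=(Q_U-\lambda)^{-1}$. The finite random matrices inverted below are almost surely invertible, because their determinants are non-zero polynomials in the diagonal entries.

We shall often use the a priori bound of \cite{am}, recalled in Appendix \ref{sec:apriori}. Let $M$ be a finite complex symmetric random matrix. Suppose that its diagonal entries at $u$ and $v$ (possibly $u=v$) contain additive terms of density $P_0$, independent from site to site and independent of everything else. Then
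\begin{equation}\label{eq:apriori}
\E\abs{M^{-1}(u,v)}^{1/2}\leq C\,.
\end{equation}

It is convenient to generate $Q$ in two stages. Choose $\ell_0\geq m$ such that $p_\ell\leq\frac14$ for $\ell>\ell_0$. Pairs at distance at most $\ell_0$ are \textit{short}, and the others are \textit{long}. The \textit{envelope graph} $\Gamma$ contains every short pair, and each long pair independently with probability $2p_\ell$. Given $\Gamma$, a short edge carries a non-zero entry with probability $p_\ell$, and a long edge does so with probability $\frac12$. We denote this conditional product law by $\PP_\Gamma$. The purpose of the two stages is that long edges can still be switched off once $\Gamma$ is fixed.

Let $d(B)$ be the number of edges of $\Gamma$ touching the block $B$. An edge $e=uv$ with endpoints in blocks $B,B'$ receives the weight
\[ w(e)=2^{d(B)}+2^{d(B')}\,. \]
For $\phi:\Z\to\mathbb R$ we write $\abs{\nabla\phi(e)}=\abs{\phi(u)-\phi(v)}$ and
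\[ \mathrm{Var}_\Gamma\,\phi=\sum_{e\in\Gamma}w(e)\abs{\nabla\phi(e)}\,,\qquad
\mathrm{Lip}_\Gamma\,\phi=\sup_{e\in\Gamma}\abs{\nabla\phi(e)}\,. \]

\section{Localisation}\label{sec:loc}

Sections \ref{sec:block} and \ref{sec:mart} work at fixed $\Gamma$. They show that a slowly varying function of moderate total variation forces the resolvent to be small. Section \ref{sec:cuts} constructs such functions, and section \ref{sec:iter} turns the resulting logarithmic decay into Theorem \ref{thm:loc}.

\subsection{Resonant blocks}\label{sec:block}

A weakly coupled block with a level close to $\lambda$ acts on a neighbouring site as a Cauchy potential. We need to know that such blocks are only polynomially rare.

Fix $\Gamma$, a domain $U$ and a block $B\subset U$. A \textit{port} of $B$ is an ordered pair $e=(b,z)$ with $b\in B$, $z\in U\setminus B$ and $bz\in\Gamma$. Let $Z$ consist of $z$ and the sites of $U\setminus B$ within distance $\ell_0$ of $B$, so that $\abs Z\leq2\ell_0+1$. Eliminating $B$ by a Schur complement adds to $Q_{U\setminus B}$ the self-energy
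\[ \Sigma=-Q_{U\setminus B,B}\,(Q_B-\lambda)^{-1}Q_{B,U\setminus B}\,. \]

\begin{lemma}\label{lem:block}
For every port $e$ and $0<a\leq c$ there is a law $\PP^e$ for the entries of $Q_U$ in the rows of $B$, coupled to a standard Cauchy variable $\xi$, with the following properties.
\begin{itemize}
\item[(i)] As measures on these entries, $\PP^e\leq a^{-C_1}2^{d(B)}\,\PP_\Gamma$.
\item[(ii)] The matrix $\mathcal E=\Sigma-\xi\Pi_z$ is supported on $Z\times Z$. With probability at least $1-Ca^{1/2}$, its entries are at most $Ca^{1/2}$ in modulus.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $t$ with $v_0/4\leq\abs t\leq E$ and $\abs{t-\lambda}\leq v_0/4$. On $B$, consider the reference matrix
\[ H^0=(\lambda-t)\,\mathrm{Id}+\frac tm\mathbf 1\mathbf 1^{\mathsf T}\,. \]
Its entries are at most $v_0/2$ in modulus, and $H^0-\lambda$ annihilates $\mathbf 1$. The restriction of $H^0-\lambda$ to $B\setminus b$ has eigenvalues $-t$ and $-t/m$, so its inverse is bounded.

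Suppose that all entries of $Q_B$ except $Q_{bb}$ lie within a small constant $c_0$ of those of $H^0$. Let $T=(Q_{B\setminus b}-\lambda)^{-1}$, extended by zero to $B$, and let $h=Q_{B\setminus b,b}$. The Schur formula gives
\begin{equation}\label{eq:schur}
(Q_B-\lambda)^{-1}=T+\frac{\chi\chi^{\mathsf T}}{Q_{bb}-v_*}\,,\qquad \chi=\delta_b-Th\,,\qquad v_*=\lambda+h^{\mathsf T}Th\,.
\end{equation}
At the reference matrix $v_*=H^0_{bb}$. Hence, if $c_0$ is small, $T$ and $\chi$ are bounded and $\abs{v_*}\leq3v_0/4$.

To define $\PP^e$, make the following independent choices. The entries of $Q_B$ other than $Q_{bb}$ are uniform within $c_0$ of those of $H^0$. The port entry $q=Q_{bz}$ is uniform on $[a,2a]$. The other short edges from $B$ to $U\setminus B$ carry uniform entries on $[0,a^2]$, and the other long edges carry zero.

Next draw $\xi$. If $a^{1/2}\leq\abs\xi\leq a^{-1/2}$, put $\xi'=\xi$. Otherwise draw $\xi'$ afresh from the Cauchy law conditioned on this range. Finally set
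\[ Q_{bb}=v_*-q^2/\xi'\,. \]
Then $\abs{Q_{bb}-v_*}\leq4a^{3/2}$, so all entries lie in $[-v_0,v_0]$. The reciprocal of a Cauchy variable is Cauchy, so the conditional density of $Q_{bb}$ is at most $Ca^{-2}$.

A bounded number of entries have thus been given densities of size at most $Ca^{-2}$, on an interval where their original laws dominate $c$ times Lebesgue measure. Each long edge set to zero costs a factor $2$. This proves (i).

For (ii), note that $Q_{U\setminus B,B}\,\chi=q(\delta_z+O(a))$, with support in $Z$. Eq.~\eqref{eq:schur} then gives $\Sigma=\xi'\Pi_z+O(a\abs{\xi'}+a^4)$. Moreover $\PP(\xi'\neq\xi)\leq Ca^{1/2}$.
\end{proof}

\subsection{Martingale argument}\label{sec:mart}

\begin{proposition}\label{prop:quantum}
There are an integer $\alpha$ and a constant $W_0$ with the following property. Let $W\geq W_0$, let $x,y$ belong to a domain $U$, and suppose that some function $\phi$ satisfies
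\[ \phi(x)=1\,,\qquad\phi(y)=0\,,\qquad \mathrm{Var}_\Gamma\,\phi\leq W\,,\qquad \mathrm{Lip}_\Gamma\,\phi\leq W^{-\alpha}\,. \]
Then $\E_\Gamma\abs{G_U(x,y)}^s\leq C/W$.
\end{proposition}

\begin{proof}
All expectations are at fixed $\Gamma$. We set
\begin{equation}\label{eq:param}
\delta=W^{-\alpha}\,,\qquad J=W^{12/s}\,,\qquad a=(W^2J)^{-2/s}\,,
\end{equation}
and choose $\alpha$ in the second step. Neither $J$ nor $a$ depends on $\alpha$.

\textit{1. Layers.} Let $\partial_h$ be the set of edges of $\Gamma$ with exactly one endpoint in $\{\phi>h\}$. Since $\int_0^1w(\partial_h)\,\dif h\leq W$, the levels $h\in(4\delta,1-4\delta)$ with $w(\partial_h)\leq2W$ have measure at least $\frac14$. Some translate of $7\delta\Z$ therefore contains $N\geq1/(28\delta)$ such levels, $h_1>\dots>h_N$.

Put $A_k=U\cap\{\phi>h_k\}$. The \textit{layer} $S_k$ is the union of the blocks containing an endpoint of an edge of $\Gamma$ between $A_k$ and $U\setminus A_k$. Let $S_k^+$ be $S_k$ together with its $\Gamma$-neighbours in $U$. Blocks are cliques of $\Gamma$, so $\abs{\phi-h_k}\leq3\delta$ on $S_k^+$. Consequently the sets $S_k^+$ are disjoint and avoid $x$ and $y$, and
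\begin{equation}\label{eq:nest}
S_j^+\subset A_k\quad(j<k)\,,\qquad S_j^+\cap A_k=\emptyset\quad(j>k)\,.
\end{equation}
Also $\sum_{B\subset S_k}2^{d(B)}\leq2W$. In particular, the set $\mathcal P_k$ of ports of blocks of $S_k$ has at most $2W$ elements.

\textit{2. Activation.} Let $\PP_k$ be the law of the entries of $Q_U$ in the rows of $S_k$. These families are independent for different $k$. For $e\in\mathcal P_k$, extend the law $\PP^e$ of Lemma \ref{lem:block} to the whole family, by giving the remaining entries their original independent laws.

Put $\sigma=J/N\leq28JW^{-\alpha}$. By Lemma \ref{lem:block}(i),
\[ \sigma\sum_{e\in\mathcal P_k}\PP^e\leq4\sigma W^2a^{-C_1}\PP_k\leq\tfrac12\PP_k\,, \]
provided that $\alpha$ is a sufficiently large constant, which we now fix. Hence
\begin{equation}\label{eq:mix}
\PP_k=\sigma\sum_{e\in\mathcal P_k}\PP^e+(1-\sigma\abs{\mathcal P_k})\,\PP_k'\,,
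\end{equation}
where $\PP'_k$ is a probability measure and $\PP_k'\leq2\PP_k$.

We can therefore sample the true matrix as follows. Independently in each layer, activate at most one port, each with probability $\sigma$, and then use the corresponding term of \eqref{eq:mix}. An activated layer $j$ comes with $B_j,z_j,Z_j,\xi_j,\mathcal E_j$ as in Lemma \ref{lem:block}. The expected number of activated layers is at most $2WJ$.

\textit{3. The martingale.} For $0\leq k\leq N$, build a matrix $M_k$ from $Q_U-\lambda$ as follows. Delete all activated blocks and add $-i\Pi_x$. For each activated layer $j$, add $\xi_j\Pi_{z_j}$ if $j\leq k$, and $-i\Pi_{z_j}$ if $j>k$.

Let $\mathcal F_k$ be generated by the activation pattern, the entries that have not been deleted, and the $\xi_j$ with $j\leq k$. Given $\mathcal F_0$, the $\xi_j$ are independent Cauchy variables. We claim that $g_k=M_k^{-1}(x,x)$ is a bounded martingale.

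If $M=H-i\Delta$ with $H$ real symmetric and $\Delta\geq0$ diagonal, then
\begin{equation}\label{eq:ward}
\mathrm{Im}\,M^{-1}(v,v)=\sum_u\Delta_{uu}\abs{M^{-1}(u,v)}^2\,.
\end{equation}
This gives $\abs{g_k}\leq1$. If layer $k$ is not activated, $g_k=g_{k-1}$. If it is, write $R=M_{k-1}^{-1}$, $z=z_k$ and $r=R(z,z)$. The rank-one formula reads
\[ g_k-g_{k-1}=-R(x,z)^2F(\xi_k)\,,\qquad F(\xi)=\frac{\xi+i}{1+(\xi+i)r}\,. \]

Suppose that $R(x,z)\neq0$. By \eqref{eq:ward}, $\mathrm{Im}\,r>\abs r^2$, so the pole $-i-1/r$ of $F$ lies in the open upper half-plane. Thus $F$ is bounded and holomorphic in the lower half-plane, and its Cauchy average is $F(-i)=0$. This proves the claim.

For real $\xi$ we have $\abs r\leq1\leq\abs{\xi+i}$, whence $\abs{F(\xi)}\geq\frac12$. Orthogonality of martingale increments now gives
\[ \sum_{k=1}^N\ \sum_{e=(b,z)\in\mathcal P_k}\sigma\,\E\left[\abs{M_{k-1}^{-1}(x,z)}^4\,\Big\vert\, e\text{ activated}\right]\leq4\sum_{k=1}^N\E\abs{g_k-g_{k-1}}^2\leq4\,. \]
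Since $\sigma N=J$, there is a non-random index $k$, fixed from now on, such that
\begin{equation}\label{eq:good}
\E\left[\abs{M_{k-1}^{-1}(x,z)}^4\,\Big\vert\, e\text{ activated}\right]\leq4/J\qquad\text{for all }e=(b,z)\in\mathcal P_k\,.
\end{equation}

\textit{4. The wave on layer $k$.} We now use the decomposition \eqref{eq:mix} only in the layers $j\neq k$, and sample layer $k$ directly from $\PP_k$. Let $M$ be built like $M_k$, with no modification in layer $k$, and put $\varphi=M^{-1}(x,\cdot)$.

Call a random variable \textit{tame} if its absolute moment of order $\frac12$, given the activation pattern, is at most $C$. The entries of $Q$ in the rows of $S_k$ are tame. For all matrices considered below, an entry of the inverse between two sites outside the activated blocks is also tame. Indeed, at most two layers contain these sites, and after bounding their laws $\PP'_j$ by $2\PP_j$ where necessary, we may apply \eqref{eq:apriori}.

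For a block $B\subset S_k$, let $M^B$ be $M$ with $B$ deleted. For a port $e=(b,z)$ of $B$, the matrix $M^B-i\Pi_z$ has exactly the law of $M_{k-1}$ conditioned on the activation of $e$. By \eqref{eq:good}, the variable $X_e=(M^B-i\Pi_z)^{-1}(x,z)$ satisfies $\E\abs{X_e}^4\leq4/J$. Two applications of the resolvent identity give, for $u\in B$,
\begin{equation}\label{eq:wave}
\varphi(u)=-\sum_{e=(b,z)\text{ port of }B}X_e\,\bigl[1-i(M^B)^{-1}(z,z)\bigr]\,Q_{zb}\,M^{-1}(b,u)\,.
\end{equation}
This is a sum of at most $2W$ terms. Each is a product of some $X_e$ and three tame factors.

\textit{5. Return to the true matrix.} Let $f=G_U(\cdot,y)$, and let $A$ be $A_k$ with the activated blocks removed. In the equation $(Q_U-\lambda)f=\delta_y$, eliminate the activated blocks $B_j$ with $j<k$. They are mutually non-adjacent, so their self-energies add. Write $\mathcal E=\sum_{j<k}\mathcal E_j$, the sum being over activated layers. By \eqref{eq:nest}, for $u\in A$,
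\begin{align*}
\sum_{v\in A}M_{uv}f(v)&=-i\delta_x(u)f(x)-(\mathcal Ef)(u)-\sum_{v\in U\setminus A_k}Q_{uv}f(v)\,,\\
\sum_{v\in A}M_{uv}\varphi(v)&=\delta_x(u)-\sum_{v\in U\setminus A_k}Q_{uv}\varphi(v)\,.
\end{align*}
In the sums on the right, only terms with $u,v\in S_k$ contribute. Multiply the first line by $\varphi(u)$ and the second by $f(u)$, sum over $u\in A$, and subtract. Since $M$ is symmetric, we obtain
\begin{equation}\label{eq:green}
f(x)=Y\Bigl\{\sum_{\substack{uv\in\Gamma\\ u\in A_k,\ v\in U\setminus A_k}}Q_{uv}\bigl[f(u)\varphi(v)-\varphi(u)f(v)\bigr]-\varphi^{\mathsf T}\mathcal Ef\Bigr\}\,,
\end{equation}
where $Y=(1+i\varphi(x))^{-1}=1-i(M+i\Pi_x)^{-1}(x,x)$ is tame.

Insert \eqref{eq:wave} in the first term of \eqref{eq:green}. This produces at most $CW^2$ products of one $X_e$ and six tame factors. Since $7s=\frac12$, H\"older's inequality bounds the $s$-th moment of each by $CJ^{-s/4}$.

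Let $\Omega$ be the event that the bound in Lemma \ref{lem:block}(ii) holds in every activated layer. Then $\PP(\Omega^c)\leq CWJa^{1/2}$. On $\Omega$, each activated layer contributes a bounded number of terms to $Y\varphi^{\mathsf T}\mathcal Ef$. Each of them is at most $Ca^{1/2}$ times a product of three tame factors. On $\Omega^c$ we use Cauchy--Schwarz and \eqref{eq:apriori}. As $t\mapsto t^s$ is subadditive, we conclude that
\[ \E\abs{f(x)}^s\leq C\left[W^2J^{-s/4}+WJa^{s/2}+(WJa^{1/2})^{1/2}\right]. \]
With the choices \eqref{eq:param}, each term in the bracket is at most $1/W$.
\end{proof}

\subsection{Cuts in long-range percolation}\label{sec:cuts}

An interval of length $L$ has $O(\ln L)$ outgoing edges on average. Concentric intervals share their longest outgoing edges, however, so they give too few disjoint cuts for Proposition \ref{prop:quantum}. We remove the jump of $\phi$ across each troublesome edge by spreading it over smaller scales near one endpoint. Each round of this operation gains a power of $\ln L$ in the slope and costs only a factor of order $\ln\ln L$ in the variation.

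\begin{proposition}\label{prop:cuts}
Fix an integer $k_*\geq1$, let $L$ be large and put $\Lambda=\ln L$. For every $x$ there is a function $\phi$, depending on $\Gamma$, with $\phi(x)=1$ and $\phi(z)=0$ for $\abs{z-x}\geq2\sqrt L$, such that
\[ \E\,\mathrm{Var}_\Gamma\,\phi\leq C\Lambda(\ln\Lambda)^{k_*}\,,\qquad
\PP\left(\mathrm{Lip}_\Gamma\,\phi>3^{k_*}\Lambda^{-k_*/2}\right)\leq\Lambda^Ce^{-c\sqrt\Lambda}\,. \]
The constants may depend on $k_*$.
\end{proposition}

\begin{proof}
Put $\tau=\Lambda/(4k_*)$, $R_k=e^{2k\tau}$ and $\varepsilon=\Lambda^{-k_*}$. Write $\pi_e=\PP(e\in\Gamma)$, which is at most $C\ell^{-2}$ for a pair at distance $\ell$. Each $d(B)$ is a sum of independent Bernoulli variables with bounded total mean, so $\E[w(e)\mid e\in\Gamma]\leq C$.

We construct, by induction on $k\leq k_*$, functions $\phi_{k,x,\Gamma}$ that equal $1$ at $x$, vanish at distance $\geq2R_k$ from $x$, and obey the two bounds with $k$ in place of $k_*$. For $k=0$ take $\mathbf 1_{\{x\}}$.

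Let $k\geq1$. Abbreviate $\abs{z-x}$ to $\Vert z\Vert$, and put $R=R_k$ and $r=e^{-\tau}R=e^\tau R_{k-1}$. We start from the logarithmic cutoff
\[ u(z)=\frac1\tau\int_r^R\mathbf 1_{\Vert z\Vert<t}\,\frac{\dif t}t\,. \]
It is an average of indicators of intervals, so $\E\,\mathrm{Var}_\Gamma\,u\leq C\Lambda$. For $h>0$,
\begin{equation}\label{eq:jump}
u(z)-u(z')>h\quad\Longrightarrow\quad \Vert z\Vert<R\ \text{ and }\ \Vert z'\Vert\geq e^{h\tau}\max(\Vert z\Vert,r)\,.
\end{equation}

Call a pair $e=(z,z')$ \textit{steep} if $u(z)-u(z')>\varepsilon$, and call $z$ its inner endpoint. By \eqref{eq:jump}, a steep pair has length at least $\varepsilon\Vert z'\Vert/2\geq\varepsilon r/2$. The steep pairs leaving $\{\Vert z\Vert<t\}$ therefore have length at least $\varepsilon t/2$. Their probabilities sum to at most $C\sum_{\ell\geq\varepsilon t/2}\min(\ell,t)\ell^{-2}\leq C\ln\Lambda$. Averaging over $t$ yields
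\begin{equation}\label{eq:steep}
\sum_{e\text{ steep}}\pi_e\abs{\nabla u(e)}\leq C\ln\Lambda\,,\qquad\text{hence}\qquad \sum_{e\text{ steep}}\pi_e\leq\Lambda^C\,.
\end{equation}

For a steep edge $e=(z,z')$ of $\Gamma$, let $\phi_e=\phi_{k-1,z,\Gamma\setminus e}$. Then $\phi_e(z)=1$, and $\phi_e(z')=0$ because $\varepsilon r/2\geq2R_{k-1}$. Define
\begin{equation}\label{eq:phi}
\tilde\phi=u-\sum_{e\in\Gamma\text{ steep}}\abs{\nabla u(e)}\,\phi_e\,.
\end{equation}
This function vanishes for $\Vert z\Vert\geq2R$.

The graph $\Gamma\setminus e$ is independent of the event $e\in\Gamma$, and its law is at most $(1-\pi_e)^{-1}\leq2$ times that of $\Gamma$. Given $e\in\Gamma$, the inductive bounds thus hold for $\phi_e$ on $\Gamma\setminus e$, up to a factor $2$. Adding one edge at most doubles the weights, so $\mathrm{Var}_\Gamma\,\phi_e\leq w(e)+2\,\mathrm{Var}_{\Gamma\setminus e}\,\phi_e$. With \eqref{eq:steep}, this gives $\E\,\mathrm{Var}_\Gamma\,\tilde\phi\leq C\Lambda(\ln\Lambda)^k$.

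Consider now the following three conditions.
\begin{itemize}
\item[(a)] $\mathrm{Lip}_\Gamma\,u\leq\Lambda^{-1/2}$.
\item[(b)] The inner endpoints of distinct steep edges of $\Gamma$ are at distance at least $4R_{k-1}$ from each other and from $x$.
\item[(c)] $\mathrm{Lip}_{\Gamma\setminus e}\,\phi_e\leq3^{k-1}\Lambda^{-(k-1)/2}$ for every steep edge $e$ of $\Gamma$.
\end{itemize}
By \eqref{eq:jump}, condition (a) fails with probability at most
\[ Ce^{-\tau/\sqrt\Lambda}\sum_{\Vert z\Vert<R}\frac1{\max(\Vert z\Vert,r)}\leq C\Lambda e^{-c\sqrt\Lambda}\,. \]
The expected number of steep edges with a given inner endpoint is at most $C/(\varepsilon r)$. By independence and \eqref{eq:steep}, condition (b) fails with probability at most $\Lambda^CR_{k-1}/r=\Lambda^Ce^{-\tau}$. By induction and \eqref{eq:steep}, condition (c) fails with probability at most $\Lambda^Ce^{-c\sqrt\Lambda}$.

Suppose that all three hold. Then $\tilde\phi(x)=1$, and the supports of the $\phi_e$ are disjoint. Let $e'$ be any edge of $\Gamma$. If $e'$ is steep, the increments of $u$ and of the term $e=e'$ in \eqref{eq:phi} cancel across it. If not, the increment of $u$ is at most $\varepsilon$. At most two other terms vary across $e'$, so
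\[ \vert\nabla\tilde\phi(e')\vert\leq\varepsilon+2\Lambda^{-1/2}\cdot3^{k-1}\Lambda^{-(k-1)/2}\leq3^k\Lambda^{-k/2}\,. \]
Set $\phi_{k,x,\Gamma}=\tilde\phi$ when (a)--(c) hold, and $\phi_{k,x,\Gamma}=\mathbf 1_{\{x\}}$ otherwise. This completes the induction.
\end{proof}

We combine the two propositions with $L=\abs{x-y}$, $W=\Lambda^5$ and $k_*=10\alpha+1$. For large $L$, Markov's inequality shows that the hypotheses of Proposition \ref{prop:quantum} fail with probability at most $C\Lambda^{-3}$. On that event, and for bounded $L$, we use \eqref{eq:apriori}. Therefore, for every domain $U$ and all $x,y\in U$,
\begin{equation}\label{eq:log}
\E\abs{G_U(x,y)}^s\leq\frac C{\ln^3(2+\abs{x-y})}\,.
\end{equation}

\subsection{From logarithmic to exponential decay}\label{sec:iter}

The decay \eqref{eq:log} is slow, but it is enough to overcome the logarithmic boundary of an interval. Let $D_U$ be the distance in the graph formed by all nearest-neighbour edges of $\Z$ and the edges of $\cG$ inside $U$. Then $D(x,y)\leq D_U(x,y)\leq\abs{x-y}$.

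\begin{proposition}\label{prop:exp}
There are $\gamma>0$ and $C$ such that, for every $\lambda\in I$, every domain $U$ and every $x\in U$,
\begin{equation}\label{eq:exp}
\E\sum_{y\in U}e^{\gamma D_U(x,y)}\abs{G_U(x,y)}^s\leq C\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $L$ be a large constant and $\gamma=1/(L+2m+2)$. Fix a domain $U_0$, and let $\Phi$ be the maximum of the left side of \eqref{eq:exp} over domains $U\subset U_0$ and $x\in U$. It is finite by \eqref{eq:apriori}.

Given $U$ and $x$, let $X_0$ be the union of all blocks meeting $[x-L,x+L]$, and let $X=U\cap X_0$. Let $X^+$ be $X$ together with the blocks of $U$ adjacent to it in $\cG$, and put $U'=U\setminus X^+$. The number $\mathcal N$ of edges of $\cG$ from $X$ to $U\setminus X$ has mean at most $C\ln L$, and $\abs{X^+\setminus X}\leq m\mathcal N$. All sites of $X^+$, and their $\cG$-neighbours in $U$, are within $D_U$-distance $1/\gamma$ of $x$.

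By \eqref{eq:apriori} at fixed $\cG$, the terms $y\in X^+$ contribute at most $CL$ to \eqref{eq:exp}. For $y\in U'$, the resolvent identity gives
\[ G_U(x,y)=\sum_{u\in X}\ \sum_{u',v\in X^+\setminus X}\ \sum_{v'\in U'}G_X(x,u)\,Q_{uu'}\,G_U(u',v)\,Q_{vv'}\,G_{U'}(v',y)\,. \]
In each non-zero term, $\gamma D_U(x,y)\leq1+\gamma D_{U'}(v',y)$.

Take $s$-th powers term by term. Only the middle factor depends on the diagonal entries at $u'$ and $v$, and averaging over them bounds it by a constant. Next condition on the rows of $X$. They determine $X^+$, and leave the entries inside $U\setminus X$ with their product law. The weighted sum over $y$ involves only entries inside $U'$, and has mean at most $\Phi$. The sum of $\abs{Q_{vv'}}^s$ is independent of those entries, and has mean at most $C\mathcal N$.

Finally, $G_X$ is independent of the entries leaving $X$, and $\E[\abs{Q_{uu'}}^s\mathcal N]\leq Cp_{\abs{u-u'}}\ln L$. Using \eqref{eq:log}, the terms $y\in U'$ contribute at most
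\[ C\Phi\ln L\sum_{u\in X_0}\frac1{\mathrm{dist}(u,\Z\setminus X_0)\,\ln^3(2+\abs{u-x})}\leq\frac{C\Phi}{\ln L}\,. \]
Here the sites with $\abs{u-x}\leq\sqrt L$ contribute $O(L^{-1/2})$ to the sum, and the others $O(\ln^{-2}L)$. For large $L$ we obtain $\Phi\leq CL+\Phi/2$. The resulting bound does not depend on $U_0$.
\end{proof}

Theorem \ref{thm:loc} follows from Proposition \ref{prop:exp} by spectral averaging. The details are given in Appendix \ref{sec:resolvent}.

\section{Decay of the states and relation to the percolation graph}\label{sec:decay}

We now prove Theorem \ref{thm:decay}. Section \ref{sec:lower} shows that the amplitude of an eigenstate is controlled on both sides by the chemical distance. Section \ref{sec:rates} converts this into decay rates on the line.

\subsection{Lower bound on the amplitude}\label{sec:lower}

The sampled energy lies in $I$ with probability close to one when $E$ is large, so it suffices to work on that event. Since $\cG$ is locally finite, $D(0,n)\to\infty$. Theorem \ref{thm:loc} then gives $-\ln\abs{\psi(n)}\geq\frac\gamma2D(0,n)$ for all large $n$, because $\abs{P_{\{\lambda\}}(0,n)}\leq\abs{\nu_{0n}}(I)$. It remains to show that a state cannot fall too fast along a path.

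Condition on $\cG$. Let $\zeta=\lambda+i\eta$ with $\lambda\in I$ and $0<\eta\leq1$, and put $G=(Q-\zeta)^{-1}$. The bound \eqref{eq:apriori} passes to such infinite-volume resolvents by Fatou's lemma. Take an edge $uv$ of $\cG$ with $v\neq0$, and let $G'$ be the resolvent with the site $v$ deleted. We have
\begin{gather*}
G(v,0)=-G(v,v)\sum_zQ_{vz}G'(z,0)\,,\qquad G(u,0)=G'(u,0)-G(v,0)\sum_zG'(u,z)Q_{zv}\,,\\
G(v,v)^{-1}=Q_{vv}-\zeta-\sum_{z,z'}Q_{vz}G'(z,z')Q_{z'v}\,.
\end{gather*}
It follows that $\abs{G(u,0)}\leq(Y_1Y_2+Y_3)\abs{G(v,0)}$, where
\[ Y_1=\abs{G(v,v)}^{-1},\qquad Y_2=\frac{\abs{G'(u,0)}}{\abs{\sum_zQ_{vz}G'(z,0)}}\,,\qquad Y_3=\Bigl\vert\sum_zG'(u,z)Q_{zv}\Bigr\vert\,, \]
with the convention $Y_2=0$ if $G'(u,0)=0$.

The row of $v$ is independent of $G'$, so \eqref{eq:apriori} bounds the half moments of $Y_1$ and $Y_3$ by $C(\deg v)^2$. When non-zero, $Y_2$ has the form $\abs{Q_{uv}+\omega}^{-1}$ with $\omega$ independent of $Q_{uv}$, so its half moment is at most $C$. By Jensen's inequality, $\E[\ln_+(Y_1Y_2+Y_3)\mid\cG]\leq C\deg v$. Summing along a shortest path from $0$ to $n$, we find
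\begin{equation}\label{eq:path}
\E\left[\ln_+\abs{G(0,0)/G(n,0)}\ \big\vert\ \cG\right]\leq C\mathcal S_n\,,
\end{equation}
where $\mathcal S_n$ is the sum of the degrees along the path.

The ratio $G(n,0)/G(0,0)$ does not depend on $Q_{00}$. At an atom $\lambda$ of $\nu_{00}$ it tends to $\psi(n)/\psi(0)$ as $\eta\to0$, because $-i\eta G\to P_{\{\lambda\}}$ strongly. The spectral averaging identity \cite{sw} states that
\begin{equation}\label{eq:sa}
\int_{\mathbb R}\nu_{00}(\dif\lambda)\,\dif Q_{00}=\dif\lambda\,.
\end{equation}
Apply it to the lower limit, as $\eta\to0$, of the logarithm in \eqref{eq:path}, and use Fatou's lemma. This gives
\[ \E\left[\mathbf 1_{\lambda\in I}\ln_+\abs{\psi(0)/\psi(n)}\ \big\vert\ \cG\right]\leq C\mathcal S_n\,. \]

Finally, $\mathcal S_n/D(0,n)$ is tight. Indeed, given that a self-avoiding path of $k\geq1$ steps is present, the exponential of its degree sum has mean at most $C^k$. The expected number of such paths from $0$ is at most $(2\sum_\ell p_\ell)^k$. The probability that one of them, for some $k$, has degree sum above $tk$ is thus at most $\sum_{k\geq1}(Ce^{-t})^k$, which vanishes as $t\to\infty$. Since $\psi(0)>0$, Markov's inequality completes the proof that $-\ln\abs{\psi(n)}\asymp D(0,n)$.

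\subsection{Decay rates and effective dimension}\label{sec:rates}

For the probabilities \eqref{eq:rsm} with $p_1=1$, the chemical distance is known. If $\mu=1$, then $D(0,n)\asymp n^{\theta(\beta)}$ with $0<\theta(\beta)<1$ \cite{dingsly,baumler}. If $\mu>1$, then $\liminf_nD(0,n)/n>0$ almost surely \cite{berger}, while $D(0,n)\leq n$. This proves Eq.~\eqref{eq:main}, and with it Theorem \ref{thm:decay}. The outcome is summarised in Table \ref{tab}.

\begin{table}[h]
\begin{tabular}{c|c|c|c}
 & RSM, proved here & RSM, proposed in \cite{crbl} & PRBM, predicted in \cite{prbm}\\ \hline
$\mu=1$ & $n^{\theta(\beta)}$ & --- & critical states\\
$1<\mu<2$ & $n$ & $n^{\mu-1}$ & $\ln n$\\
$\mu\geq2$ & $n$ & $n$ & $\ln n$
\end{tabular}
\caption{Order of magnitude of $-\ln\abs{\psi(n)}$ at large $n$, for any $\beta>0$.}\label{tab}
\end{table}

The parameter called $\beta$ in the percolation literature is our $1/\beta$. In our convention, $\theta$ is continuous and strictly increasing, tends to $1$ as $\beta\to\infty$, and is of order $1/\ln(1/\beta)$ as $\beta\to0$ \cite{baumler,baumler2}. Every stretch exponent in $(0,1)$ therefore occurs on the line $\mu=1$. Accordingly, the effective dimension $1/\theta$ takes every value above one, and yet no mobility edge appears. The growth of distances alone does not decide whether there is a transition.

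The discrepancy in the second row has a simple origin. The law $n^{\mu-1}$ was obtained in \cite{crbl} from first-passage times, for the Beta banded ensemble, in which no off-diagonal entry vanishes. It was then transferred to the RSM by identifying first-passage time with chemical distance. For $1<\mu<2$ these two quantities grow at different rates. Our result does not contradict the prediction for the Beta ensemble itself.

\section{Conclusion}

Under the assumptions \eqref{eq:ass}, the sparse counterpart of the PRBM critical line is localised at all energies and all disorder strengths [section \ref{sec:loc}]. Its states decay exponentially in the chemical distance and, in probability, no faster [section \ref{sec:decay}]. The geometric property responsible is that the number of disjoint cuts can be made larger than any fixed power of their size.

Some questions remain. Our lower bound on $\gamma$ is very small at weak disorder, and we have not determined its true dependence on $\beta$. We have not treated the Beta banded ensemble, which has no diagonal disorder, or the range $\mu<1$, where the boundary of an interval grows as a power of its length. It would also be interesting to interpolate between the RSM and the PRBM at $\mu=1$, by making the long edges more numerous and weaker at fixed variance, and to find where criticality sets in.

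\appendix

\section{The a priori bound}\label{sec:apriori}

We prove \eqref{eq:apriori}. If $V$ has density $P_0$, then $\E\abs{V-\omega}^{-1/2}\leq C$ uniformly in $\omega\in\mathbb C$. By the Schur formula, this settles the case $u=v$. For $u\neq v$, symmetry of $M$ gives
\[ M^{-1}(u,v)=\frac{\omega}{(V_u-\omega_u)(V_v-\omega_v)-\omega^2}\,, \]
where $\omega,\omega_u,\omega_v$ do not depend on the two random terms $V_u,V_v$. Averaging $\abs{M^{-1}(u,v)}^{1/2}$ over $V_v$ gives at most $C\abs\omega^{1/2}\abs{V_u-\omega_u}^{-1/2}$.

If $\abs\omega\leq1$, it remains to average over $V_u$. If $\abs\omega>1$, the same estimate handles the region $\abs{V_u-\omega_u}\geq\abs\omega/2$, and the region $\abs{V_v-\omega_v}\geq\abs\omega/2$ is symmetric. Outside both regions, $\abs{M^{-1}(u,v)}\leq4/3$.

\section{From the resolvent to the eigenstates}\label{sec:resolvent}

We deduce Theorem \ref{thm:loc} from Proposition \ref{prop:exp}, by the method of \cite{aizenman}. Work first in a domain $U$, with eigenprojections $P^U_{\{\lambda\}}$ and spectral measures $\nu^U$. Define
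\[ \mathcal C(x,y)=\sum_{\lambda\in I}P^U_{\{\lambda\}}(x,x)^{1-s}\,\bigl\vert P^U_{\{\lambda\}}(x,y)\bigr\vert^s\,. \]
Any orthogonal projection $P$ satisfies $\abs{P(x,y)}^2\leq P(x,x)P(y,y)$. Hence $2\vert\nu^U_{xy}\vert(I)\leq\mathcal C(x,y)+\mathcal C(y,x)$.

Put $V=Q_{xx}$. We may write $G_U(x,x)=1/(V-V_*(\lambda))$ and $G_U(x,y)=r(\lambda)G_U(x,x)$, where the rational functions $V_*$ and $r$ do not depend on $V$. The measure $\nu^U_{xx}$ is carried by $\{V_*(\lambda)=V\}$, and $\mathcal C(x,y)=\int_I\abs r^s\dif\nu^U_{xx}$. The identity \eqref{eq:sa}, applied at $x$ in $U$, gives
\[ \int P_0(V)\,\mathcal C(x,y)\,\dif V=\int_IP_0(V_*(\lambda))\abs{r(\lambda)}^s\dif\lambda\,. \]
On the other hand, by \eqref{eq:ass},
\[ \int P_0(V)\abs{G_U(x,y)}^s\dif V\geq\frac{c\abs r^s}{(1+\abs{V_*})^{s}}\geq c\,P_0(V_*)\abs r^s\,. \]
Combining these with the same estimates at $y$, we obtain
\[ \E\bigl[\vert\nu^U_{xy}\vert(I)\ \big\vert\ \cG\bigr]\leq C\int_I\E\bigl[\abs{G_U(x,y)}^s\ \big\vert\ \cG\bigr]\dif\lambda\,. \]

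Multiply by $e^{\gamma D(x,y)}$, sum over $y$, and use \eqref{eq:exp} and $D\leq D_U$. As $U\uparrow\Z$, the operators $Q_U$ converge to $Q$ on a core, so $\nu^U_{xy}\to\nu_{xy}$ weakly. Total variation on the open set $I$ is lower semicontinuous, and Fatou's lemma yields \eqref{eq:dyn}, with any site $x$ in place of $0$.

Almost surely, the function $y\mapsto\abs{\nu_{xy}}(I)$ is therefore summable for every $x$. The orbit of $\mathbf 1_I(Q)\delta_x$ under $e^{-itQ}$ is dominated by this function, and is thus precompact in $\ell^2(\Z)$. By the RAGE theorem \cite{aw}, the spectrum in $I$ is pure point. Taking a sequence of intervals that exhausts $\mathbb R$ covers the whole spectrum.

For $\lambda\in I$ we have $\abs{P_{\{\lambda\}}(x,y)}\leq\abs{\nu_{xy}}(I)\leq C_xe^{-\gamma D(0,y)}$, with $C_x$ random and finite. The vectors $P_{\{\lambda\}}\delta_x$ span a dense subspace of the eigenspace. The Gram--Schmidt procedure uses only finite linear combinations, so it produces the required basis.

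\end{document}
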